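# Estimation of Local Degree Distributions via Deleted Neighbours: How Far Can One Borrow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighbourhood of a vertex in a random connection model carries information about its expected degree. We ask how large a neighbourhood can be put to optimal use when the model is unknown. We give an estimator that matches the Bayes rule of the true model up to a critical size, and we prove that beyond this size no estimator does so uniformly.

Let $\lambda$ bound the expected degrees. If $\lambda\to\infty$ slowly, the critical number of neighbours solves $\lambda m\log(m/\lambda)=2\log n$. There the minimax regret jumps from $o(\lambda)$ to the full risk of the empirical estimator. For fixed $\lambda>1$ the critical distance is $\log\log n/\log\lambda$. For planar wireless networks with a large fixed $\lambda$ it is of order $\sqrt{\log n}$. For $\lambda<1$ the regret against the Bayes rule for the whole graph is $\exp\{-(1+o(1))\sqrt{\log n/(2\log 2)}\,\log\log n\}$.

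**Keywords:** empirical Bayes, graph alignment, local degree distribution, oracle inequality, random connection model.

## 1 Introduction

In a heterogeneous network every vertex has its own degree distribution, and we see only one draw from it. Serra and Mandjes [17] proposed to improve on this draw by averaging the degrees of nearby vertices. Their estimator needs a sequence of weights and a neighbourhood, given either by a distance $k$ or by a number of neighbours $m$. They bound its risk in terms of the smoothness of the model and tune it by cross-validation.

A weighted average is only one way of using a neighbourhood. The best way is the posterior mean under the true model, and a larger neighbourhood can only help it. This rule depends on the model, however, so it has to be learned from the one network at hand. We ask: *up to what size can the best use of a neighbourhood be learned?*

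We work in the random connection model (RCM) of [17] and assume only a bound on the expected degrees. Our estimator deletes a vertex and records what the surroundings of its former neighbours then look like. Repeating this over all vertices shows how readily each type of neighbourhood attracts a newcomer.

Our first result is an oracle inequality for this estimator. Our main results locate the size at which it stops matching the posterior mean, and show that every estimator stops at the same place. We obtain exact constants for growing degrees, for bounded supercritical degrees and for subcritical degrees.

The estimator extends the formulas of Robbins [16] and Good [9]. Orlitsky and Suresh [15] and Han et al. [10] studied regret, under a different loss, in what amounts to the case where the graph is a union of cliques. Pooling over repeated contexts also underlies the universal denoiser of [19]. For networks, Ganguly and Kolaczyk [6] consider empirical Bayes rules based on the degree of the vertex itself, and Gjorgjevski et al. [8] obtain rates for local averaging under Hölder conditions. We know of no earlier result on how much of a neighbourhood can be used optimally. Our lower bounds borrow from graph alignment, cf. [4, 5, 18], and from the idea in shotgun assembly that a large enough neighbourhood identifies its centre [14].

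Section 2 sets up the model and the benchmark. Sections 3 and 4 contain the estimator and the oracle inequality. Section 5 gives the critical sizes, and Section 6 treats wireless networks. Sections 7 and 8 close the paper, and the proofs are collected in Appendix A.

## 2 A Model and a Benchmark

Let $X_0,\dots,X_n$ be independent features with law $F$ on $\mathbb R^d$, and let $\rho:[0,\infty)\to[0,1]$ be non-increasing. Given the features, each pair $\{i,j\}$ is an edge with probability $\rho(\|X_i-X_j\|)$, independently. We observe only the resulting graph $G$, with adjacency matrix $(A_{ij})$ and degrees $B_i$. Put
$$p(x)=\mathbb E\,\rho(\|X_1-x\|),\qquad \theta_i=n\,p(X_i).$$
The local degree distribution of the *origin* $0$ is ${\rm Bin}(n,\theta_0/n)$, and we estimate $\theta_0$. Compared with [17], we take the undirected version of the model, and our origin is a typical vertex instead of a fixed probe.

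Let $\mathcal M_n(\lambda)$ consist of all $(d,F,\rho)$ with $\theta_0\le\lambda$ almost surely. On this class the empirical estimator $B_0$ has risk at most $\lambda$.

To break ties, order the vertices uniformly at random. The *route* from $i$ to $u$ is the lexicographically first shortest path. We rank the vertices in the component of $i$ by their routes, first by length and then lexicographically. This is breadth-first order.

Let $\mathcal C$ be the component of the origin. Let $G_k$ be the graph induced by the vertices within distance $k$ of the origin. Let $\check G_m$ be the graph induced by the first $m$ vertices of $\mathcal C$, or by all of them if there are fewer. These are rooted graphs, taken up to isomorphism.

For an observation $H$, such as $G_k$, $\check G_m$ or $G$, define
$$R(H)=\mathbb E\{\theta_0-\mathbb E[\theta_0\mid H]\}^2,\qquad 
r_n(\lambda,H)=\inf_{\tilde\theta}\ \sup_{\mathcal M_n(\lambda)}\big\{\mathbb E(\tilde\theta-\theta_0)^2-R(H)\big\}.$$
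Thus $R(H)$ is the risk of an *oracle* that sees $H$ and knows the model, but not the features. The estimator $\tilde\theta$ does not know the model, but may use all of $G$. The *minimax regret* $r_n$ lies between $0$ and $\lambda$.

## 3 An Estimator Based on Deleted Neighbours

Fix $m\le n+1$ and $k\le\infty$. The *view* $H_i=H_i(G)$ is the graph, rooted at $i$, induced by those of the first $m$ vertices in its ranking that lie within distance $k$. For a rooted graph $H$ let
$$\Phi(H)=\#\{i:H_i=H\},\qquad \hat S(H)=\#\{(i,j):A_{ij}=1,\ H_i(G-j)=H\}.$$
A vertex $j$ attaches to $i$ with probability $p(X_i)$, whatever $G-j$ looks like. Hence $\hat S(H)$ should be close to $S(H)=\sum_i\theta_i\mathbf 1\{H_i=H\}$. Given a threshold $T$, our estimator is
$$\hat\theta=\begin{cases}\hat S(H_0)/\Phi(H_0)&\text{if }\Phi(H_0)\ge T,\\ B_0&\text{otherwise.}\end{cases}\tag{1}$$
In all asymptotic statements we take $T=\exp\{(\log n)^{2/3}\}$.

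**Remark 1.** If the view is replaced by the degree $b$, the ratio in (1) becomes Robbins' rule $(b+1)\Phi(b+1)/\Phi(b)$. $\Diamond$

## 4 An Oracle Inequality

Let $\bar\theta_0=S(H_0)/\Phi(H_0)$. This is the best estimate, in hindsight, that treats equal views equally. Comparing with such a rule is an idea from [15].

**Theorem 1 (Oracle bound).** *For every model in $\mathcal M_n(\lambda)$, every finite list $\mathcal H$ of rooted graphs and every $q>2$,*
$$\mathbb E(\hat\theta-\theta_0)^2\le \mathbb E(\bar\theta_0-\theta_0)^2+\frac{10\,m\lambda(1+\lambda)}{T}+C_q(1+\lambda)\Big\{\mathbb P(H_0\notin\mathcal H)+\frac{T|\mathcal H|}{n}\Big\}^{1-2/q},$$
*where $C_q$ depends only on $q$. The first term on the right is at most $R(H_0)$, and*
$$R(H_0)\le R(G_k)+\lambda^2\,\mathbb P(|G_k|>m).$$
*If $k=\infty$, the first term is also at most $R(G)+\lambda^2\,\mathbb P(|\mathcal C|\ge m)$.*

*Proof.* See Section A.1. $\square$

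The estimator does not depend on $\mathcal H$. To apply the theorem, it suffices to find some list of $n^{1-\varepsilon}$ graphs that is likely to contain the view.

## 5 Choice of the Number of Neighbours $m$ and the Distance $k$

Throughout, $n\to\infty$ and $\varepsilon>0$ is fixed. In each result below, the vanishing regret is achieved by (1).

**Theorem 2 (Growing degrees).** *Let $\lambda\to\infty$, $m/\lambda\to\infty$ and $m=o(n)$. Then*
$$\frac{r_n(\lambda,\check G_m)}{\lambda}\longrightarrow\begin{cases}0&\text{if }\ \lambda m\log(m/\lambda)\le(2-\varepsilon)\log n,\\ 1&\text{if }\ \lambda m\log(m/\lambda)\ge(2+\varepsilon)\log n.\end{cases}$$

*Proof.* See Sections A.2 and A.4. $\square$

Below the threshold, ignorance of the model costs nothing to first order. Above it, there are models in which the oracle has risk $o(\lambda)$, while no estimator improves uniformly on the raw degree. The threshold is the point where the entropy of an Erdős–Rényi graph with $m$ vertices and mean degree $\lambda$ reaches $\log n$.

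**Theorem 3 (Bounded degrees).** *Fix $\lambda>1$. Then*
$$\lim r_n(\lambda,G_k)=0\quad\text{if }k\le(1-\varepsilon)\frac{\log\log n}{\log\lambda},$$
$$\liminf r_n(\lambda,G_k)>0\quad\text{if }k\ge(1+\varepsilon)\frac{\log\log n}{\log\lambda}.$$
*Moreover, let $\ell_n=\log n/\log\log n$. Then $r_n(\lambda,\check G_m)$ tends to zero if $m=o(\ell_n)$, and is bounded away from zero if $m\ge C_\lambda\ell_n$ for a suitable constant $C_\lambda$.*

*Proof.* See Sections A.2 and A.5. $\square$

**Remark 2.** The weighted average $n\hat p_k$ of [17] is a function of $G_{k+1}$. Below the critical distance, (1) is therefore asymptotically at least as accurate as every such average, uniformly over $\mathcal M_n(\lambda)$. This holds even if the weights are chosen with knowledge of the model. $\Diamond$

For $\lambda<1$ we can compete with an oracle that sees the whole graph. The regret then decays faster than any power of $\log n$, but more slowly than any power of $n$.

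**Theorem 4 (Subcritical degrees).** *For every fixed $0<\lambda<1$,*
$$-\log r_n(\lambda,G)\sim L_n:=\sqrt{\frac{\log n}{2\log2}}\;\log\log n .$$

*Proof.* See Section A.6. $\square$

The rate does not depend on $\lambda$. It is set by rare dense components with about $\sqrt{2\log_2n}$ vertices.

## 6 Application to Wireless Networks

The hard models behind Theorems 2–4 have a feature dimension that grows with $n$. A critical size also exists in the setting of the wireless example of [17], where $d=2$ and $\rho(u)=\mathbf 1\{u\le1\}$ after scaling. Let $r_n^{\rm disc}$ be the minimax regret over this subclass of $\mathcal M_n(\lambda)$.

**Theorem 5 (Planar disc model).** *There is a $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$ and suitable constants $c,C>0$,*
$$\lim r_n^{\rm disc}(\lambda,G_k)=0\quad\text{if }k\le c\sqrt{\log n},$$
$$\liminf r_n^{\rm disc}(\lambda,G_k)>0\quad\text{if }k\ge C\sqrt{\log n}.$$

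*Proof.* See Section A.7. $\square$

At the critical distance, the neighbourhoods in our hard models have of order $\log n$ vertices. This is also the size that [17] suggests, on heuristic grounds, for weighted averages.

## 7 Conclusions

The best use of a neighbourhood can be learned, without any smoothness, as long as neighbourhoods of that size recur in the network. Once they can be unique, there are models in which the neighbourhood tells the oracle where the origin lies in feature space. The oracle then knows how many potential neighbours are there, which the graph does not reveal. The lower bounds are worst-case statements, and larger neighbourhoods can still be useful in smooth models.

## 8 Future Work

We have not determined the rate of the regret at $\lambda=1$. The exact constant for $m$ in Theorem 3 is open, as is the exact constant in Theorem 5. It would also be interesting to know whether Theorem 5 holds as soon as the class contains a percolating model.

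## Appendix A: Proofs

We write "whp" for "with probability tending to one", and $e(J)$ for the number of edges of $J$. We use three elementary facts.

* **(F1)** Initial segments of routes are routes. Deleting vertices off the route to $u$ preserves that route and cannot make another route earlier, so the rank of $u$ does not increase. In particular, deleting a vertex outside a view does not change that view.
* **(F2)** A vertex has at most three neighbours on any shortest path.
* **(F3)** For a rooted tree with $j$ edges, the expected number of labelled copies in $G$ rooted at the origin is at most $\lambda^j$. To see this, integrate out the leaves one at a time.

### A.1 Derivation of the oracle inequality

We first show that, in the Euclidean norm on vectors indexed by rooted graphs,
$$\mathbb E\|\hat S-S\|^2\le10(n+1)\,m\lambda(1+\lambda).\tag{2}$$
The argument deletes two vertices at a time, as is usual for leave-one-out sums; cf. [3].

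Condition on the ordering. Let $\mathbf u(H)$ be the unit vector indexed by $H$. Let $\mathcal G_j$ be generated by $G-j$ and $(X_i)_{i\ne j}$. Put
$$Z_j=\sum_{i\ne j}\{A_{ij}-p(X_i)\}\,\mathbf u(H_i(G-j)),$$
and let $Z_j^l$ be the same quantity computed in $G-l$. Both $Z_j$ and $Z_j^l$ have mean zero given $\mathcal G_j$, and $Z_j^l$ is $\mathcal G_l$-measurable. Hence, for $j\ne l$,
$$\mathbb E\langle Z_j,Z_l\rangle=\mathbb E\langle Z_j-Z_j^l,\,Z_l-Z_l^j\rangle,$$
and so
$$\mathbb E\Big\|\sum_jZ_j\Big\|^2\le\sum_j\mathbb E\|Z_j\|^2+\sum_{j\ne l}\mathbb E\|Z_j-Z_j^l\|^2 .$$

Conditional centring reduces second moments, so $\mathbb E\|Z_j\|^2\le\mathbb EB_j^2\le\lambda(1+\lambda)$. Similarly, $Z_j-Z_j^l$ is the centred version of $\sum_iA_{ij}v_i^l$, where
$$v_i^l=\mathbf u(H_i(G-j))-\mathbf u(H_i(G-j-l)),$$
the last term being omitted if $i=l$. By (F1), $\sum_l\|v_i^l\|^2\le2m$. Cauchy–Schwarz then gives $\sum_l\|\sum_iA_{ij}v_i^l\|^2\le2mB_j^2$. Thus
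$$\mathbb E\Big\|\sum_jZ_j\Big\|^2\le3(n+1)m\lambda(1+\lambda).$$

The remainder is
$$\hat S-S-\sum_jZ_j=\sum_ip(X_i)\sum_{j\ne i}\{\mathbf u(H_i(G-j))-\mathbf u(H_i)\}.$$
By (F1) its norm is at most $\sqrt2(n+1)(m-1)\lambda/n\le\sqrt2\,m\lambda$. Since $m\le n+1$ and $(\sqrt2+\sqrt3)^2<10$, we obtain (2).

Now apply (1) at every vertex. The vertices sharing a view $H$ with $\Phi(H)\ge T$ have total squared error
$$\sum_{i:H_i=H}\Big\{\frac{S(H)}{\Phi(H)}-\theta_i\Big\}^2+\frac{\{\hat S(H)-S(H)\}^2}{\Phi(H)} .$$
Summing over $H$, and using exchangeability and (2), gives the first two terms of the bound.

The other vertices contribute $\mathbb E[(B_0-\theta_0)^2;\Phi(H_0)<T]$. By exchangeability,
$$\mathbb P(\Phi(H_0)<T)\le\mathbb P(H_0\notin\mathcal H)+T|\mathcal H|/n.$$
Hölder's inequality and the binomial moment bound $\|B_0-\theta_0\|_q^2\le C_q(1+\lambda)$ give the third term.

Class means minimise the total squared error among rules that are constant on views. This gives the bound by $R(H_0)$. The bound on $R(H_0)$ holds because $H_0=G_k$ unless $|G_k|>m$.

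Finally, let $k=\infty$. A view with fewer than $m$ vertices is a whole component. Two vertices with the same such view are related by an automorphism of $G$, so $\mathbb E[\theta_i\mid G]$ is constant on their class. This gives the last claim. $\square$

### A.2 The upper bounds in Theorems 2 and 3

**Lemma 1.** *We have $\mathbb E\,e(\check G_m)\le(\lambda+1)m/2$. If $\lambda\to\infty$ and $\eta>0$ is fixed, then $e(\check G_m)\le(1+\eta)\lambda m/2$ whp, uniformly over $\mathcal M_n(\lambda)$.*

*Proof.* Call an ordered pair $(u,j)$ of adjacent vertices of $\check G_m$ an *arc* if $j$ is not on the route to $u$. The only neighbour of $u$ on its route is its predecessor. The number $Y$ of arcs therefore satisfies $2e(\check G_m)\le Y+m$.

Call a $t$-tuple of arcs $(u_a,j_a)$ *good* if the $j_a$ are distinct and no $j_a$ lies on the route to any $u_b$. By (F1), all $u_b$ then belong to the set $U$ of the first $m$ vertices in $G-\{j_1,\dots,j_t\}$. Given that graph and its features, the sums $\sum_{u\in U}A_{uj_a}$ are independent, with means at most $m\lambda/n$. So the expected number of good tuples is at most $(\lambda m)^t$. The case $t=1$ is the first claim.

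For a given arc $(u,j)$, at most $m$ arcs end in $j$. By (F2), at most $3m$ arcs end on the route to $u$. Hence at least $Y^t(1-4t^2m/Y)$ tuples are good. For fixed $t$ and large $\lambda$, Markov's inequality yields
$$\mathbb P\{Y\ge(1+\eta/2)\lambda m\}\le2(1+\eta/2)^{-t}.$$
As $t$ is arbitrary, the second claim follows. $\square$

For Theorem 2, take $k=\infty$. Let $\mathcal H$ contain the rooted graphs with at most $m$ vertices and at most $(1+\eta)\lambda m/2$ edges. Then
$$|\mathcal H|\le m(\mathrm em/\lambda)^{(1+\eta)\lambda m/2}\le n^{(1+\eta)(1-\varepsilon/2)+o(1)}.$$
For small $\eta$ the exponent is below one. Since $m$ and $\lambda$ are $O(\log n)$, Theorem 1 gives regret $o(\lambda)$.

For Theorem 3, note that every edge of $G_k$ ends a path of length at most $k+1$ from the origin. By (F3), $\mathbb E\,e(G_k)=O(\lambda^k)=o(\ell_n)$. By Lemma 1, the same bound $o(\ell_n)$ holds for $\check G_m$ when $m=o(\ell_n)$. In both cases the view has $o(\ell_n)$ edges whp, and there are only $n^{o(1)}$ such connected graphs. Apply Theorem 1, with $m=\lceil\log^2n\rceil$ in the first case and $k=\infty$ in the second. $\square$

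### A.3 A family of hard models

Take $K$ disjoint graphs, called *hosts*, each on $M$ *sites*. Give every vertex an independent uniform site $X_i$, and join two vertices if their sites are equal or adjacent.

This is an RCM; cf. [13]. Indeed, realise a host with adjacency matrix $Q$ by vectors in $\mathbb R^M$ with Gram matrix $I+Q/M$. Translate the hosts far apart, and put $\rho(u)=\mathbf 1\{u^2\le2-2/M\}$. With $N=n/K$, a vertex at site $u$ has
$$\theta=(1+\deg u)N/M.$$

We draw the hosts at random and bound $r_n$ from below by the average regret. The oracle may use all the randomness that went into the hosts, since this is independent of the sample given the model. A *placement* of a graph is an injection of its vertices into a single host that takes edges to edges.

In Sections A.4 and A.5 the sites receive independent weights $w_u$, distributed symmetrically on $[a-\delta,a+\delta]$. Sites $u,v$ of the same host are then joined independently with probability $w_uw_v/(aN)$. We will have $N/\lambda\to\infty$, $M/N\gtrsim\lambda\log^3N$, and $\lambda-a-\delta$ bounded away from zero.

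Given $w_u$, the degree of $u$ is ${\rm Bin}(M-1,w_u/N)$. By Bernstein's inequality, all sites of a given host satisfy $|\theta-w_u|\le(\log N)^{-1/2}$, except with probability $\exp(-c\log^2N)=o(\lambda^{-2})$. We erase the edges of the exceptional hosts, which puts the model in $\mathcal M_n(\lambda)$.

We may now treat the origin's host as unerased, take $w=w_{X_0}$ as the target, and restrict estimators to $[a-\delta,a+\delta]$. This changes the bounds on root mean squared errors by $o(1)$.

To bound the risk of an estimator from below, we reveal all $X_i$, all weights except $w$, and all host edges not incident with $X_0$. The remaining information in $G$ consists of independent Bernoulli$(wc_u)$ variables, one for each other occupied site $u$ of the origin's host. Here
$$c_u=\frac{w_u}{aN},\qquad\mathbb E\sum_uc_u\le1.\tag{3}$$

### A.4 The lower bound in Theorem 2

Choose $K$ so that $N/m$ tends to a constant below one and
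$$\lambda N\log(N/\lambda)\ge(2+\varepsilon/2)\log n.$$
Let $M=\lceil N^3\rceil$, so that $\log M=o(\lambda\log(N/\lambda))$. For a large constant $D$ put $\delta=D\sqrt\lambda$ and $a=\lambda-2\delta$. Give the weights the density $\delta^{-1}\cos^2\{\pi(w-a)/(2\delta)\}$, whose Fisher information is $\pi^2/\delta^2$.

*Estimators.* By (3), the data have Fisher information at most $(1+o(1))/\lambda$. The van Trees inequality [7] bounds the Bayes risk from below by the reciprocal of the sum of these two informations. Every estimator thus has average risk at least
$$(1-o(1))\,\frac{\lambda}{1+\pi^2/D^2}.$$

*The oracle.* It draws a uniform placement of $\check G_m$ and reports the weight at the image of the origin. If there is no placement, it reports $a$. We show that the origin is placed correctly whp. The oracle then has risk $o(\lambda)$, and letting $D\to\infty$ completes the proof.

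Whp the origin's host carries $(1+o(1))N\le m$ vertices, all at different sites. Their edge probabilities are uniformly $(1+o(1))\lambda/N$. As $\lambda\to\infty$, all but $o(N)$ of them lie in one component $J$ and have degree $(1+o(1))\lambda$. By exchangeability $J=\check G_m$ whp, and the true sites form a placement.

Given $J$, the expected number of placements in other hosts is at most
$$K\,M^{2N}(2\lambda/N)^{(1-o(1))\lambda N/2}\to0.$$

Next fix $\eta>0$, and suppose that a placement in the origin's host misplaces at least $\eta N$ vertices. It defines an injection $\sigma$ on at most $2N$ sites. This injection takes at least $\eta\lambda N/5$ host edges $f$ to host edges $\sigma f\ne f$. Each couple $\{f,\sigma f\}$ meets at most two others, so we can select $t=\lceil\eta\lambda N/15\rceil$ disjoint couples. The expected number of such configurations is at most
$$(M+1)^{4N}\binom{\lceil 2N^2\rceil}{t}\Big(\frac{2\lambda}N\Big)^{2t}\le(M+1)^{4N}\Big(\frac{C_\eta\lambda}{N}\Big)^t\to0 .$$

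So whp every placement of $J$ misplaces $o(N)$ vertices. The vertices in the host are exchangeable, and the uniform placement does not depend on which of them is the root. Hence the origin is placed correctly whp. $\square$

### A.5 The lower bound in Theorem 3

When $\lambda$ is close to one, a component has barely more edges than vertices, and the preceding count is too crude. We refine it by following the orbits of edges, as in [4, 5].

**Lemma 2.** *Fix $\lambda,C,\gamma>0$. Let $\Gamma$ be an Erdős–Rényi graph on $M=N^{1+o(1)}$ vertices with edge probability $\lambda/N$. Whp the following holds. If $J\subset\Gamma$ has minimum degree at least two and at most $CN$ edges, and $\sigma$ is a placement of $J$ in $\Gamma$, then*
$$\sum_{v:\,\sigma v\ne v}(\deg_Jv-2)<\gamma N .$$

*Proof.* Let $J$ have $\nu$ vertices and $e\ge\nu$ edges. Let $\ell(v)$ be the period of $v$ under $\sigma$, with $\ell(v)=\infty$ if its orbit leaves $J$. Then $\sigma$ has $\kappa=\sum_v1/\ell(v)$ cycles.

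There are $N^{o(N)}$ choices for the domain and range of $\sigma$. Identify these two sets by a bijection that fixes their intersection. Then $\sigma$ becomes a permutation with at least $\kappa$ cycles. There are at most $2^\nu\nu^{\nu-\kappa}$ such permutations, as one sees from the cycle generating function $x(x+1)\cdots(x+\nu-1)$. This leaves $N^{\nu-\kappa+o(N)}$ choices for $\sigma$.

The map $\sigma$ splits the edges of $J$ into closed orbits and, say, $\alpha$ maximal open chains. Then $J\cup\sigma J$ has $e+\alpha$ edges.

Call a pair of vertices *inverted* if a power of $\sigma$ swaps them. There are at most $\nu$ such pairs. The closed orbit of a non-inverted edge $uv$ has length at least $\max\{\ell(u),\ell(v)\}$. The number $\beta$ of these orbits therefore satisfies
$$\beta\le\sum_v\frac{\deg_Jv}{2\ell(v)} .$$

Given $\sigma$, the graph $J$ is determined by its inverted edges, together with a starting edge and a length for each of these $\alpha+\beta$ chains and orbits. This gives at most
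$$2^\nu\binom{\nu^2}{\alpha+\beta}2^e\le N^{\alpha+\beta+o(N)}$$
choices, where we used $\binom{\nu^2}{x}\le\nu^x\mathrm e^\nu$. Each configuration is present with probability $(\lambda/N)^{e+\alpha}$.

For given $(\nu,e,\kappa,\alpha,\beta)$, the expected number of configurations is thus at most $N^{\nu-\kappa-e+\beta+o(N)}$. For a counterexample,
$$\nu-\kappa-e+\beta\le-\sum_v\Big(\frac{\deg_Jv}2-1\Big)\Big(1-\frac1{\ell(v)}\Big)\le-\frac{\gamma N}4 .$$
Summing over the polynomially many parameter values proves the lemma. $\square$

We also use two standard facts about the Erdős–Rényi graph on $N'$ vertices with mean degree tending to $\mu'>1$; see [2]. Whp its giant component has linear size, and its number of edges exceeds its number of vertices by a linear amount. Also, all but $o(N'^2)$ pairs in that component are within distance $(1+o(1))\log N'/\log\mu'$.

*Parameters.* Choose $\mu<a<\lambda$ and $\eta>0$ so that $\mu'=(1-\eta)\mu$ satisfies $(1+\varepsilon)\log\mu'>\log\lambda$. Choose $\gamma>0$ so that, for $N'\sim(1-\eta)N$, the excess of edges just mentioned is at least $2\gamma N$ whp. Take
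$$N\sim2\ell_n/\gamma,\qquad M=\lceil N\log^3N\rceil,\qquad w_u=a+\delta\xi_u,$$
where the $\xi_u$ are uniform signs.

For small $\delta$, all host edge probabilities lie in $[\mu/N,\lambda/N]$. We may therefore couple each host with a *base* subgraph that is Erdős–Rényi with edge probability $\mu/N$ and is independent of the signs. Declare a fixed set of $\lfloor\eta M\rfloor$ sites in each host to be *reserved*.

*Locating the origin.* We construct a guess $z$ from $G_k$ and the base graphs alone, such that
$$\liminf\mathbb P(z=X_0)\ge c>0,\qquad\text{with $c$ independent of }\delta.\tag{4}$$

Suppose that the origin has exactly three neighbours, and name them $u,v,v'$ at random. Consider the ball of radius $k-1$ around $u$ in $G-0$, which is visible in $G_k$. Remove from this ball all vertices that lie in one of its triangles. Call a pair $(J,\pi)$ *admissible* if:

* $J$ is a subgraph of what remains, with minimum degree at least two and $e(J)-|J|\ge\gamma N$;
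* $\pi$ is a placement of $J$ in a base graph that avoids the reserved sites.

Draw an admissible pair $(J_u,\pi_u)$ uniformly, and let $z$ be a common base neighbour of $\pi_u(v)$ and $\pi_u(v')$. If any step is impossible, let $z$ be a fixed site.

With probability $\eta-o(1)$, the site $X_0$ is reserved and carries no other vertex. On this event the pairs $(J_u,\pi_u)$ can be drawn, for all $u$, before the host edges at $X_0$ are revealed. The following three statements hold whp.

First, the origin's host has at most $2N$ occupied sites. The graph that they induce, without $X_0$, has squared degrees summing to at most $CN$, where $C=C(\lambda)$. A given vertex lies in a triangle with probability $O(N/M+1/N)$, so only $o(N)$ vertices do.

Second, admissible pairs exist for at least $c_1N$ vertices $u$, each alone at its site. Indeed, the vertices that are alone at unreserved sites number $(1-\eta+o(1))N$, and their base graph is Erdős–Rényi with mean degree tending to $\mu'$. For most $u$ in its giant component, all but $o(N)$ vertices of that component are within distance $k-1$ of $u$. Removing the distant vertices and those in triangles costs $o(N)$ edges, by Cauchy–Schwarz. The 2-core of what is left, with its true sites, is admissible.

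Third, every admissible $\pi$ places at least $c_1N$ vertices correctly. To see this, note that vertices of the ball that share a site lie in a triangle. We may therefore regard $J$ as one of the at most $2^{CN}$ subgraphs on the occupied sites. The expected number of placements of such graphs in other hosts is at most
$$K\,2^{CN}(\lambda M/N)^{2N}(\lambda/N)^{\gamma N}\le n^{-1+o(1)}.$$
In the origin's host we apply Lemma 2. Since $\sum_v(\deg_Jv-2)\ge2\gamma N$, the correctly placed vertices have total degree at least $\gamma N$. By Cauchy–Schwarz there are at least $\gamma^2N/C$ of them.

There are thus at least $(c_1N)^3/2$ triples $(u,v,v')$ of distinct vertices, each alone at its site, for which $\pi_u$ places $v$ and $v'$ correctly. Now reveal the edges at $X_0$. For each triple, with probability at least
$$\tfrac16(\mu/N)^3(1-\lambda/N)^{2N},$$
the origin is joined to exactly these vertices, by base edges, and they are named in this order. These events are disjoint. On each of them $z=X_0$, unless $X_0$ lies on a 4-cycle of its host. That has probability at most $M^3(\lambda/N)^4=o(1)$, which proves (4).

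*Comparing the risks.* Write $\xi=\xi_{X_0}$, and add the base graphs to the information revealed in Section A.3. Changing $\xi$ changes the conditional probability of an edge from $X_0$ to $u$ by at most $2\delta c_u/(1-\mu/N)$. By (3), the two laws of the data are within $3\delta$ in total variation. Every statistic $\phi\in[-1,1]$ of these data therefore has $|\mathbb E\phi\xi|\le3\delta$.

It follows that every estimator of $w$ has risk at least $\delta^2(1-6\delta)$. On the other hand, taking $\phi=\xi_z\mathbf 1\{z\ne X_0\}$ and using (4) gives, for small $\delta$,
$$\mathbb E\,\xi_z\xi\ge c-3\delta-o(1)\ge c/2.$$
The oracle's rule $a+\delta c\,\xi_z/2$ then has risk at most $\delta^2(1-c^2/4)$. The regret is at least $\delta^2(c^2/4-6\delta)-o(1)$, which is bounded away from zero for small $\delta$.

Finally, if $m\ge2N$ then $\check G_m$ is whp the whole component. The same rule, with $\varepsilon=1$ say, then proves the claim about $m$. $\square$

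### A.6 Proof of Theorem 4

*Upper bound.* Explore $\mathcal C$ one vertex at a time, revealing the features of the vertices found. After $t$ steps at most $n-t$ vertices are unfound. Each of them is joined to the next explored vertex independently, with conditional probability at most $\lambda/(n-t\lambda)$. The number of new vertices is thus binomial with mean at most $\lambda$. Chernoff's bound gives
$$\mathbb P(|\mathcal C|>v)\le(\lambda\mathrm e^{1-\lambda})^v.\tag{5}$$

Fix $\eta<1/8$, and put $s=\lfloor(1-\eta)\sqrt{2\log_2n}\rfloor$ and $v=\lfloor s^{1+\eta}\rfloor$. Call a vertex *heavy* if its degree is at least $s^{1-2\eta}$. Let $\mathcal H$ consist of the rooted graphs with at most $v$ vertices, of which fewer than $s$ are heavy. Listing the edges between heavy vertices, and the neighbours of all other vertices, shows that
$$|\mathcal H|\le v^3\,2^{s^2/2}(v+1)^{s^{2-\eta}}=n^{(1-\eta)^2+o(1)} .$$

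Suppose that $|\mathcal C|\le v$ and that $\mathcal C$ contains $s$ heavy vertices. A random sample of $t=\lceil s^{4\eta}\rceil$ vertices of $\mathcal C$ misses all neighbours of a given heavy vertex with probability at most $\exp(-s^\eta)<1/s$. So there are $y_1,\dots,y_t$ such that each of these $s$ heavy vertices is adjacent to some $y_a$.

The routes to the $y_a$ form a tree with $t$ marked vertices, which has one of at most $v^{2t}$ shapes. By (F2), at most $3t^2$ of our heavy vertices lie in this tree. So $s'=s-3t^2$ of them are attached to the marked vertices from outside it. By (F3), this happens with probability at most
$$\frac{v^{2t}\,t^{s'}}{s'!}=\exp\{-(1-4\eta-o(1))\,s\log s\}.$$

Here $s\log s\sim(1-\eta)L_n$, while the bound (5) and $1/T$ are of smaller order. Apply Theorem 1 with $k=\infty$ and $m=\lceil\log^2n\rceil$. Then let $q\to\infty$ and $\eta\to0$.

*Lower bound.* Now put $s=\lceil(1+\eta)\sqrt{2\log_2n}\rceil$. Take $K=\lceil n/\lambda\rceil$ independent uniformly random hosts on $M=s+1$ sites. Every such model lies in $\mathcal M_n(\lambda)$.

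Let $E$ be the event that the origin's host carries exactly $s$ vertices, all at different sites. Then
$$\mathbb P(E)=\binom n{s-1}K^{1-s}\Big(1-\frac1K\Big)^{n-s+1}\frac{M!}{M^s}=\exp\{-(1+\eta+o(1))L_n\}.$$
On $E$ we have $\theta_0=h(1+B_0+b)$, where $h=N/M\sim\lambda/s$ and $b$ indicates whether $X_0$ is adjacent to the empty site. Given $G$ and the sites, $b$ is a fair bit. Every estimator therefore errs by at least $h/2$ with conditional probability at least $1/2$.

Given $E$, the graph on these $s$ vertices is whp connected, and its vertices have distinct closed neighbourhoods. Any assignment of sites consistent with it is then an induced placement. The expected number of induced placements in other hosts is at most $KM^s2^{-s(s-1)/2}\to0$.

In the origin's host, at most $M^{2t}$ injections misplace exactly $t$ vertices. Each of them moves at least $t(s-2)/2$ pairs. Selecting disjoint couples as in Section A.4, we see that it is consistent with probability at most $2^{-t(s-2)/6}$. The sum over $t\ge1$ tends to zero.

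Thus, given $E$, the oracle's value $\mathbb E[\theta_0\mid G]$ equals $\theta_0$ whp. In each model the regret of $\tilde\theta$ equals $\mathbb E(\tilde\theta-\mathbb E[\theta_0\mid G])^2$. Its average is therefore at least $(\frac12-o(1))\,\mathbb P(E)\,h^2/4$. Letting $\eta\to0$ completes the proof. $\square$

### A.7 Proof of Theorem 5

*Upper bound.* Tile the plane with squares of side $1/2$. Each has $F$-mass at most $\lambda/n$. Put $k_1=c\sqrt{\log n}$, and let $Y_Q$ be the numbers of vertices in the $O(k_1^2)$ squares $Q$ within distance $k_1$ of $X_0$.

For $k\le k_1$, the graph $G_k$ is determined by these counts and by one bit for each pair of vertices whose squares are within distance one. This description has length $O(\sum_Q(1+Y_Q^2))$. By Chebyshev's inequality, the length is $O_\lambda(k_1^2)$ whp. For small $c$ we obtain a list of at most $\sqrt n$ graphs. Theorem 1 then applies with $m=\lceil\log^2n\rceil$.

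*Lower bound.* Let $s$ be a large absolute constant, and put $\lambda_0=6s$ and $L=\lceil\sqrt{n/s}\rceil$. On the sites $u\in\{1,\dots,L\}^2$ let $F(u)$ be proportional to $1+\delta\xi_u$, with independent uniform signs $\xi_u$ and $\delta\le1/20$. Then $\theta_0\le6s$. Moreover,
$$\theta_0=5s+s\delta\,\Xi+o(1)\quad\text{in mean square},$$
where $\Xi$ is the sum of the five signs at and next to $X_0$.

Reveal all features and all other signs. Changing the five signs changes the log-likelihood by $O(\delta(1+B_0))$. Hence the expected conditional variance of $\Xi$ is at least $5-O(\delta)$. For a small fixed $\delta$, every estimator thus has risk at least $4s^2\delta^2-o(1)$.

It remains to show that the oracle can find $X_0$ with probability at least $0.99$, since its risk is then at most $s^2\delta^2+o(1)$. We may take $k=\lceil C\sqrt{\log n}\rceil$. Up to $o(1)$ in total variation, $X_0$ is far from the boundary, the signs are independent given $X_0$, and the counts $Y_u$ at the other sites within distance $k$ of $X_0$ are independent Poisson$(s(1+\delta\xi_u))$.

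Call a unit square of the lattice *full* if its four corners are occupied. Suppose that the four squares at $X_0$ are full. Let $\Lambda$ be the set of sites on chains of at most $k-2$ full squares that start from one of these four, consecutive squares sharing a side.

We use two percolation results. A finitely dependent bond percolation with marginals close to one dominates an independent one with parameter close to one [12]. In supercritical independent percolation, the probability that $0$ and $y$ are connected, but not within $C'|y|$ steps, tends to zero as $|y|\to\infty$, for a suitable $C'$ [1]. Apply these to the bonds between neighbouring full squares, recalling that the percolation probability tends to one with the parameter [11]. Together with Markov's inequality, they show that for large $s$, with probability at least $0.995$, the four squares are full and $|\Lambda|\ge c_1k^2$.

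The oracle recognises vertices at the same site by their equal closed neighbourhoods. After these are merged, the 4-cycles are exactly the full squares. By unfolding the chains, the oracle recovers $\Lambda$ and its counts up to a lattice isometry. Among the at most $8L^2$ possible positions $\sigma$, it maximises the score
$$\sum_{u\in\Lambda\setminus\{X_0\}}\xi_{\sigma u}(Y_u-b),$$
where $b$ is the midpoint of the two values of $\mathbb E[Y_u\mid Y_u\ge1,\xi_u]$.

A wrong $\sigma$ fixes only $O(k)$ sites of $\Lambda$, so there are at least $|\Lambda|/4$ disjoint couples $\{u,\sigma u\}$ of distinct sites. Given the occupancy pattern, the signs are independent and take both values with probability bounded below. Hence $\xi_{\sigma u}\ne\xi_u$ for at least $c_2k^2$ sites $u$, except with probability $\mathrm e^{-c_2k^2}$.

The true score exceeds the score of $\sigma$ by twice the sum of $\xi_u(Y_u-b)$ over the sites where the signs differ. Given the signs and the occupancy pattern, these terms are independent, with a fixed positive mean and exponential tails. So $\sigma$ ties or wins with probability at most $2\mathrm e^{-c_3k^2}$. For large $C$, a union bound over $\sigma$ completes the proof. $\square$
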